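# Blocking All Solutions of Hereditary Problems: Edge Deletions, Hypergraphs, and Every Level of the Polynomial Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Lewis and Yannakakis proved that finding a maximum induced subgraph with property $\Pi$ is NP-hard for every nontrivial hereditary graph property $\Pi$. We consider the problem of destroying all such subgraphs by few unit-cost attacks. Let $\Pi$ be nontrivial, hereditary, and recognizable in NP.

First, let a defender and an attacker alternately protect and delete vertices for $\ell$ rounds with given budgets. The attacker moves last and wants to hit every maximum solution. We show that deciding whether the first player wins is $\Sigma^p_{\ell+1}$-complete for every fixed $\ell\ge1$, and PSPACE-complete if $\ell$ is part of the input. This holds for every such property of graphs, digraphs, tournaments, ordered graphs, and hypergraphs of any fixed uniformity $h\ge2$.

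Second, we prove a dichotomy for edge deletions. Suppose that the graph property $\Pi$ is closed under disjoint unions or contains all complete graphs. Then deciding whether $k$ edge deletions can destroy all solutions of a given size is coNP-complete if $\Pi$ is closed under edge deletion, and $\Sigma^p_2$-complete otherwise. If edges may be both deleted and added, the problem is $\Sigma_2^p$-complete without the additional assumption.

All results come from one construction, which embeds the small blockers of an arbitrary Boolean formula into any nontrivial hereditary problem. For hereditary properties, this provides the meta-theorem for element deletion that Grüne and Wulf asked for.

## 1 Introduction

In an *interdiction problem*, an attacker tries to destroy all good solutions of a nominal problem. We study the case in which every element can be attacked at cost one, and the nominal problem asks for a large induced substructure with a hereditary property. Here are two examples.

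> **Problem:** Edge Interdiction of Chordal Subgraphs
> **Input:** Graph $G$, numbers $k,t$
> **Question:** Can we delete at most $k$ edges so that no $t$ vertices induce a chordal graph?

> **Problem:** Fortification of Acyclic Subtournaments
> **Input:** Tournament $T$, numbers $k_1,k_2$
> **Question:** Can we protect at most $k_1$ vertices so that every deletion of at most $k_2$ unprotected vertices leaves some maximum acyclic subtournament of $T$ intact?

At the level of NP, the theorem of Lewis and Yannakakis [16] handles all nontrivial hereditary graph properties at once. Above NP, Grüne and Wulf [11] proved that minimum cardinality interdiction is $\Sigma_2^p$-complete for a long list of problems. Their meta-theorem requires two ingredients for each problem: a solution-preserving reduction from satisfiability, called an SSP reduction, and a gadget that makes elements invulnerable. They close by asking for a meta-theorem for element deletion problems.

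**The difficulty with arbitrary properties.** A hereditary property may have infinitely many forbidden subgraphs, so there is no fixed gadget to work with. Moreover, a solution can often be enlarged by a few stray vertices. For instance, an independent set together with any one vertex induces a forest. A unit-cost attack changes the optimum by at most one, so these stray vertices must be controlled very precisely. They can even rule out an SSP reduction altogether (Proposition 19). Edge deletions cause a further difficulty, because they can create new solutions.

**Our results.** We give one construction that works for every nontrivial hereditary property $\Pi$. It applies to finite ordered structures of bounded arity without vertex labels. For $\Pi$ recognizable in NP, it has the following consequences.

1. Unit-cost fortification and interdiction of vertices with $\ell\ge1$ rounds is $\Sigma^p_{\ell+1}$-complete. With unboundedly many rounds it is PSPACE-complete (Theorem 8).
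2. Decreasing the optimum by editing at most $k$ edges, arcs or hyperedges is $\Sigma_2^p$-complete (Theorem 9).
3. Suppose that $\Pi$ is a graph property that is closed under disjoint unions or contains all complete graphs. Then edge deletion interdiction with a given threshold is coNP-complete if $\Pi$ is closed under edge deletion, and $\Sigma_2^p$-complete otherwise (Theorem 10).

The dichotomy covers every nontrivial property in NP defined by connected forbidden induced subgraphs, and every nontrivial property defined by a single forbidden induced subgraph. It gives $\Sigma_2^p$-completeness for chordal, perfect, interval, split, claw-free and chordal bipartite graphs, among others. In particular, the two examples above are $\Sigma_2^p$-complete and $\Sigma_3^p$-complete, respectively. The construction also shows that the nominal problem is NP-hard, which extends the Lewis–Yannakakis theorem to all these structures.

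**Related work.** Rutenburg [19] proved $\Sigma_2^p$-completeness of clique interdiction. The SSP framework [10] and its unit-cost extension [11] cover many further problems. Grüne, Johannes, Orlin and Wulf [9] obtain completeness for all levels of the hierarchy and for PSPACE. They require a solution-embedding reduction, and their games specify which elements are available to the players. With unit costs, Boggio Tomasaz, Carvalho, Cordone and Hosteins [4] reach every level for knapsack.

Recent $\Sigma_2^p$-completeness results for individual problems include minimum vertex cover interdiction [15] and the bondage number [13]. Edge blockers for independent sets and cliques are studied in [3, 18]. Lund and Yannakakis [17] and Feige and Kogan [8] prove inapproximability of the nominal problem for hereditary graph properties.

Our construction uses several known ideas:

- the conflict graph of partial assignments [7];
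- the colouring number of a hereditary property [1, 5];
- random edges in hardness proofs for hereditary properties [8];
- lines in a plane as an intersecting family without small transversals [6];
- invulnerability by duplication [11].

The main new step is to bound the number of stray vertices by a constant, and to make this constant the same for all encoded solutions.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. For subsets of an ordered set, $A<A'$ means that every element of $A$ precedes every element of $A'$.

Let $\varphi(x_1,\dots,x_\ell,y)$ be a Boolean formula, where each $x_i$ is a block of $a\ge1$ variables. In the *formula game*, an attacker and a defender alternately choose $x_1,\dots,x_\ell$, with $x_\ell$ chosen by the attacker. The defender wins if some $y$ makes $\varphi$ true. Deciding whether the first player wins is $\Sigma^p_{\ell+1}$-complete for fixed $\ell\ge1$, and PSPACE-complete if $\ell$ is part of the input [20, 22].

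Besides Ramsey's theorem for hypergraphs, we use three standard tools.

- **Higman's lemma [14].** A set of words over a finite alphabet in which no word is a subsequence of another is finite.
- **Limited independence [2].** For constant $\kappa$, there is a sample space, constructible in time polynomial in $n$, that carries $n$ uniform, $\kappa$-wise independent variables over alphabets of constant size. (For alphabets of composite size, take a product over the prime factors.)
- **List decoding [12].** Given $n$ points of $\mathbb F_q^2$ and $a\ge1$, all polynomials of degree at most $a$ passing through more than $\sqrt{an}$ of them can be listed in time polynomial in $n$ and $q$.

## 3 Framework

Fix $h\ge2$ and finite nonempty sets of colours $\Gamma_2,\dots,\Gamma_h$.

**Definition 1 (Structure).** A *structure* is a finite linearly ordered vertex set in which every subset of size $i\in\{2,\dots,h\}$ has a colour from $\Gamma_i$. Isomorphisms preserve the order and the colours.

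Whenever we speak of the colour of a set, its size is between $2$ and $h$. Graphs and tournaments correspond to $h=2$ with two colours, and digraphs to $h=2$ with four colours. For $h$-uniform hypergraphs, $\Gamma_h$ has two colours and every other $\Gamma_i$ has one. A property is free to ignore the order, so unordered objects are special cases.

**Definition 2 (Hereditary property).** A *property* $\Pi$ is a class of structures closed under isomorphism. It is *hereditary* if it is closed under induced substructures. It is *nontrivial* if it contains arbitrarily large structures, but not all structures. A *$\Pi$-set* of $H$ is a vertex set $Z$ with $H[Z]\in\Pi$. The maximum size of a $\Pi$-set is $\alpha_\Pi(H)$.

Throughout, $\Pi$ is fixed, nontrivial and hereditary. We encode set systems by formulas.

**Definition 3 (Blocker).** Let $\psi$ be a 3-CNF formula and $U$ a subset of its variables, called *vulnerable*. A set $Q\subseteq U$ *blocks* $\psi$ if every satisfying assignment makes some variable of $Q$ true.

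**Observation 4.** *Given a nondeterministic circuit accepting a family $\mathcal D\subseteq2^U$ that is closed under subsets, one can compute in polynomial time a 3-CNF formula $\psi$ whose blockers are exactly the sets outside $\mathcal D$. If $\emptyset\in\mathcal D$, then $\psi$ is satisfiable.*

*Proof.* Let $\psi$ express, with auxiliary variables, that the circuit accepts the set of false variables of $U$. Then $Q$ fails to block $\psi$ if and only if $Q$ lies in a member of $\mathcal D$. ∎

## 4 Minimum Cardinality Interdiction for Hereditary Properties

**Definition 5 (Vertex attacks).** An instance of **$\ell$-Round Interdiction-$\Pi$** consists of a structure $H$ and budgets $k_1,\dots,k_\ell$. The attacker and the defender alternate, and round $\ell$ belongs to the attacker. In round $i$, the current player claims at most $k_i$ unclaimed vertices. The attacker wins if his vertices meet every maximum $\Pi$-set of $H$. The question is whether the player of round 1 has a winning strategy.

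**Definition 6 (Edge attacks).** **Editing Interdiction-$\Pi$** asks, given $H$ and $k$, whether $\alpha_\Pi(H)$ can be decreased by recolouring at most $k$ sets. For a graph property, **Edge Deletion Interdiction-$\Pi$** asks, given $G,k,t$, whether deleting at most $k$ edges can produce a graph $G'$ with $\alpha_\Pi(G')<t$.

We begin with containment.

**Lemma 7.** *Let $\Pi$ be recognizable in NP. Then $\ell$-Round Interdiction-$\Pi$ is in $\Sigma^p_{\ell+1}$ for fixed $\ell\ge1$, and in PSPACE in general. Both problems of Definition 6 are in $\Sigma_2^p$.*

*Proof.* The existence of a $\Pi$-set of a given size is an NP predicate, so $\alpha_\Pi(H)$ can be computed with an NP oracle. Each round contributes one quantifier. The surviving solution contributes one more, and it belongs to the defender. The edge problems have the same form as the one-round game. ∎

Our main theorems are the following. In each of them, recognizability in NP is needed only for containment.

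**Theorem 8.** *Let $\Pi$ be nontrivial, hereditary and recognizable in NP. Then $\ell$-Round Interdiction-$\Pi$ is $\Sigma^p_{\ell+1}$-complete for every fixed $\ell\ge1$. It is PSPACE-complete if $\ell$ is part of the input.*

**Theorem 9.** *Let $\Pi$ be nontrivial, hereditary and recognizable in NP. Then Editing Interdiction-$\Pi$ is $\Sigma_2^p$-complete.*

**Theorem 10.** *Let $\Pi$ be a nontrivial hereditary graph property, recognizable in NP, that is closed under disjoint unions or contains all complete graphs. Then Edge Deletion Interdiction-$\Pi$ is coNP-complete if $\Pi$ is closed under edge deletion, and $\Sigma_2^p$-complete otherwise. If $\Pi$ contains all complete graphs, hardness holds even for $t=\alpha_\Pi(G)$.*

They rest on the following meta-theorem and on the construction behind it.

**Theorem 11 (Meta-theorem).** *Let $\Pi$ be nontrivial and hereditary. Given a 3-CNF formula $\psi$, vulnerable variables $U$, and a number $K$, one can compute in time polynomial in $|\psi|+K$ a structure $H$, a number $t\ge\alpha_\Pi(H)$, and disjoint nonempty vertex sets $C_u$ $(u\in U)$ of equal size, such that for all $B\subseteq V(H)$ with $|B|\le K$,*
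$$\alpha_\Pi(H-B)<t\iff\{u\in U: B\cap C_u\ne\emptyset\}\text{ blocks }\psi .$$

Taking $B=\emptyset$ shows that $\alpha_\Pi(H)=t$ if and only if $\psi$ is satisfiable. Hence computing $\alpha_\Pi$ is NP-hard.

### 4.1 From the Meta-Theorem to All Levels

*Proof of Theorem 8.* We reduce from the formula game. As in [9], we encode variables by pairs and use tight budgets.

Let $U$ consist of $\ell$ blocks. Block $i$ contains a pair of elements for each variable of $x_i$, one element for each truth value. The *mover* of block $i$ is the player of round $i$.

Given $Q\subseteq U$, assign $Q$ to the attacker and $U\setminus Q$ to the defender, and scan the blocks in order.

- If the mover's opponent has a whole pair of the current block, this opponent wins.
- Otherwise, if the mover has a whole pair of the block, the mover wins.
- Otherwise, every pair of the block is split. The mover's elements define $x_i$, and the scan continues.

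If the scan passes all blocks, the defender wins exactly if some $y$ satisfies $\varphi$.

Let $\mathcal D$ be the family of sets $Q$ for which the defender wins. It is an NP predicate and contains $\emptyset$. It is also closed under subsets. Indeed, giving the defender another element preserves a win that she obtains in or before its block, and it turns a split block into a win for her.

Apply Observation 4, and then Theorem 11 with $K=\ell a$. We have $\alpha_\Pi(H)=t$. Give the player of round 1 a budget of $a$ units, and the player of each later round $2a$ units. A unit is one vertex for the attacker and $|C_u|$ vertices for the defender.

The attacker *owns* $u$ once he has claimed a vertex of $C_u$. The defender *owns* $u$ once she has claimed all of $C_u$. These events exclude each other, and either player can acquire an unowned element for one unit. After round $i$, the player of that round owns at most $ia$ elements. By Theorem 11, the game on $H$ is decided by the scan of the set $Q$ that the attacker owns at the end.

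Let Alice be the player who wins the formula game, and let Bob be her opponent. After each of her rounds $i$, she maintains the following invariant, unless she has already secured a win:

> Alice owns exactly one element of each pair in blocks $1,\dots,i$, and nothing else. Bob owns the other elements of blocks $1,\dots,i-1$. The encoded choices $x_1,\dots,x_i$ follow Alice's winning strategy.

If she starts, she establishes this for $i=1$. Otherwise, we begin with the vacuous case $i=0$. Consider the position after Bob's round $i+1$.

1. If block $i$ has an unowned element, Alice acquires it and wins the scan in block $i$.
2. Otherwise, if Bob owns nothing in some pair of block $i+1$, Alice acquires that pair and wins the scan in block $i+1$.
3. Otherwise, the bound $(i+1)a$ forces Bob to own exactly one element of each pair in blocks $1,\dots,i+1$, and nothing else. Alice acquires the other $a$ elements of block $i+1$, and the $a$ elements of block $i+2$ that her strategy prescribes.

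If $i+1=\ell$, Alice has no further move. In that case she is the defender, and the scan gives her all unowned elements anyway.

Unless case 1 or 2 occurs, the scan passes all blocks and Alice wins by her strategy. So both games have the same winner. The reduction is polynomial also when $\ell$ is part of the input. ∎

## 5 An Invulnerability Reduction for Every Hereditary Property

We now prove Theorem 11. Partial assignments will be represented by large homogeneous sets of vertices. Incompatible partial assignments will be joined pseudo-randomly.

### 5.1 Constants of the Property

Fix a structure $F\notin\Pi$, and let $f\ge2$ be its number of vertices. A *type* is a vector $\tau\in\Gamma_2\times\dots\times\Gamma_h$. A set is *$\tau$-homogeneous* if all its subsets have the colours specified by $\tau$.

A sequence of types $(\theta_1,\dots,\theta_n)$ is *good* if $\Pi$ contains every structure that can be cut into possibly empty intervals $I_1<\dots<I_n$ with each $I_i$ being $\theta_i$-homogeneous. No sequence of length at least $f$ is good, since $F$ can be cut into singletons. By Ramsey's theorem, some sequence $(\tau^*)$ of length one is good. Any such $\tau^*$ may be used.

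Give $\tau^*$ weight $f$ and every other type weight $1$. Fix a good sequence $(\tau_1,\dots,\tau_r)$ of maximum total weight $W$, and let $w_j$ be the weight of $\tau_j$. Good sequences are shorter than $f$, which has two consequences. Some index $j^*$ satisfies $\tau_{j^*}=\tau^*$, and every good sequence of weight $W$ has length $r$.

For every sequence of length at most $f$ that is not good, fix a *witness*: a structure outside $\Pi$ together with corresponding intervals. Let $s_0$ bound the sizes of these witnesses. Choose $d\ge3$ such that every structure on $d+1$ vertices has a homogeneous set of size $(r+1)s_0$.

The next notion describes a solution together with a set $X$ of stray vertices. A *frame* is a finite ordered set $Y$ with the following data:

- a subset $X$ with $|X|\le d$, and a structure on $X$;
- a *layer* in $[r]$ for each vertex;
- a symmetric *conflict* relation, such that vertices in different layers always conflict, and vertices of $Y\setminus X$ in the same layer never do.

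A *completion* is a structure on $Y$ that extends the structure on $X$ and obeys one rule. Every conflict-free set not contained in $X$ has the colour given by $\tau_j$, where $j$ is its layer. A frame is *safe* if all its completions belong to $\Pi$. A *subframe* arises by deleting vertices outside $X$. Every completion of a subframe extends to a completion of the frame, so subframes of safe frames are safe.

**Lemma 12.** *There is a constant $s_1$ such that every unsafe frame has an unsafe subframe with at most $s_1$ vertices outside $X$.*

*Proof.* Up to isomorphism, there are finitely many possibilities for the data on $X$. Fix one. Describe each vertex outside $X$ by its layer, its conflicts with $X$, and its place in the order relative to $X$. A frame is then a word over a finite alphabet, and subframes are subsequences. By Higman's lemma, only finitely many unsafe frames are minimal. ∎

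Put $s=\max\{f,d,s_0,s_1\}$. All these constants are independent of the input.

### 5.2 A Generic Structure

**Lemma 13.** *For all sufficiently large $N$, one can compute in time polynomial in $N$ a structure $R$ on $[N^{102}]$ with the following property. Let $|X|\le s$, and let $A_1<\dots<A_n$ be disjoint from $X$. Assume that*

1. *$X=\emptyset$ and $|A_i|\ge N^{95}$ for all $i$, or*
2. *each $A_i$ arises from an interval of length at least $N^{100}$ by removing at most $N^{97}$ vertices.*

*Then one can select vertices $a_1<a_2<\dots$, at most $s$ in total and a prescribed number from each $A_i$, so that all subsets of $X\cup\{a_1,a_2,\dots\}$ not contained in $X$ have arbitrarily prescribed colours in $R$.*

*Proof.* Put $M=N^{102}$ and $L=2^{2s+1}$. A *test* $T$ consists of at most $L$ distinct nonempty sets $Y$ of fewer than $h$ vertices, each with a colour $\gamma_Y\in\Gamma_{|Y|+1}$. A vertex $v$ *passes* $T$ if it lies in none of these sets and every $Y\cup\{v\}$ has colour $\gamma_Y$. Let $\pi_T=\prod_Y|\Gamma_{|Y|+1}|^{-1}$. This is bounded below by a positive constant. We construct $R$ so that, for every test $T$ and interval $I$,
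$$\big|\,\#\{v\in I: v\text{ passes }T\}-\pi_T|I|\,\big|\le N^{77}.\tag{1}$$

With uniformly random colours, the vertices outside the sets of $T$ pass independently with probability $\pi_T$. For constant $b$, the $2b$-th central moment of the count is $O(M^b)$. Since $N^{77}\ge2M^{3/4}$, Markov's inequality shows that (1) fails with probability $O(M^{-b/2})$.

There are $O(M^{hL+2})$ pairs $(T,I)$, so $b=2hL+6$ suffices for a union bound. The calculation uses only $2bL$-wise independence. We therefore find $R$ by searching a sample space of polynomial size and checking (1).

To make the selection, cut each $A_i$ into $s$ consecutive pieces of nearly equal size. In case 2, cut the underlying interval instead. Assign separate pieces, in the right order, to the vertices $a_i$. The *candidates* for $a_i$ are the vertices of its piece that form the prescribed colours with all subsets of $X$. There are at least $N^{92}$ of them. In case 2, this follows from (1).

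We choose $a_1,a_2,\dots$ in turn, keeping $\Omega(N^{92})$ candidates for every later vertex. Suppose that $a_i$ is next, and let $A$ be the candidate set of some $a_{i'}$ with $i'>i$. For a candidate $a$ for $a_i$, define a test $T(a)$. Its sets are $Y\cup\{a\}$ for all $Y\subseteq X\cup\{a_1,\dots,a_{i-1}\}$ with $|Y|\le h-2$. Its colours are those prescribed for $Y\cup\{a_i,a_{i'}\}$.

The density $\pi=\pi_{T(a)}$ does not depend on $a$. For $a\ne a'$, the union of $T(a)$ and $T(a')$ is a test of density $\pi^2$. Let $g_a$ be the indicator function of passing $T(a)$, minus $\pi$. Then $\|g_a\|^2\le M$, and (1) gives $|\langle g_a,g_{a'}\rangle|\le3N^{77}$.

Suppose that for $y$ candidates $a$, fewer than $\pi|A|/2$ vertices of $A$ pass $T(a)$. Apply Cauchy–Schwarz to the sum of these $g_a$ and the indicator of $A$. This gives
$$(y\pi|A|/2)^2\le|A|\,(yM+3y^2N^{77}),$$
so $y=O(N^{10})$. Hence some candidate $a$ keeps a constant fraction of every later candidate set. Choose it as $a_i$, and retain only the candidates that pass the corresponding tests. Every prescribed colour is enforced either initially or in one of these steps. ∎

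Let $G$ be a structure on a subset of $[N^{102}]$. Disjoint vertex sets of $G$ are *generically joined* if every subset of their union that meets at least two of them has the same colour in $G$ as in $R$.

**Lemma 14.** *Let $G\in\Pi$.*

*(a) If $A_1<\dots<A_n$ are generically joined, $|A_i|\ge N^{95}$, and $A_i$ is $\theta_i$-homogeneous, then $(\theta_1,\dots,\theta_n)$ is good.*

*(b) Let $A_1,\dots,A_r$ arise from intervals $I_1<\dots<I_r$ of length at least $N^{100}$ by removing at most $N^{97}$ vertices from each. Let $A_j$ be $\tau_j$-homogeneous. If $X$ avoids the intervals and $A_1,\dots,A_r,X$ are generically joined, then $|X|\le d$.*

*Proof.* (a) Suppose not. By passing to the first $f$ sets, we may assume $n\le f$. Take the witness of the sequence. By Lemma 13, we can place its $i$-th interval in $A_i$ so that all sets meeting several parts have the correct colours. Sets inside one part have the correct colours by homogeneity. Thus $G$ contains the witness, a contradiction.

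(b) If $|X|>d$, then $X$ has a homogeneous subset of size $(r+1)s_0$, say of type $\theta$. At least $s_0$ of its vertices lie in the same one of the $r+1$ gaps before, between and after the intervals. Insert $\theta$ at this place into $(\tau_1,\dots,\tau_r)$. The new sequence has weight greater than $W$ and length at most $f$, so it has a witness. Place the inserted interval of the witness on vertices of the homogeneous subset in this gap. Case 2 of Lemma 13 places the remaining intervals in $A_1,\dots,A_r$. Again $G$ contains the witness. ∎

### 5.3 The Construction

Choose a prime $q\ge2K+3$ that exceeds a sufficiently large constant and is $O(K+1)$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$.

**Variables and constraints.** We use the variables of $\psi$, a *hub variable* $z_0$, and *line variables* $p_c$ for $c\in\mathbb F_q\cup\{\infty\}$. Every variable has domain $\{-d,\dots,q-1+d\}$. Each layer $j\in[r]$ has the following constraints, each on at most three variables.

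- (C1) Every variable has a value in $\mathbb F_q$.
- (C2) Every clause of $\psi$ is satisfied, where odd means true and even means false.
- (C3) $p_c\equiv c\,p_\infty+p_0\pmod q$ for every $c\in\mathbb F_q$.
- (C4) Only if $j=j^*$: no variable of $U$ has an odd value other than $1$.

Any two assignments satisfying (C1) and (C3) agree on some line variable. Indeed, two lines either have the same slope or intersect.

**Views.** A *position* is a single variable, or a set of at most $d+2$ variables that contains $z_0$. A *view* is a triple $(j,S,g)$ consisting of a layer, a position, and an assignment $g$ to $S$. It is *legal* if $g$ satisfies every constraint of layer $j$ whose variables lie in $S$.

Two views *conflict* if they have different layers or disagree on a common variable. Order the views by layer, then by position, and then lexicographically by assignment. Let $\nu$ be the number of positions and $N$ the number of views. Both are polynomial, and $N\ge\max\{q,|U|\}$.

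**The structure $H$.** Put $m=N^{100}$. Replace each view of layer $j$ by a *cloud* of $2w_jm$ vertices if the view is legal, and of $w_jm$ vertices otherwise. The clouds are consecutive intervals at the beginning of $[N^{102}]$, in the order of their views. Vertices inherit the layers and conflicts of their views.

A set containing two conflicting vertices receives its colour from $R$. Every other set lies in a single layer $j$ and receives its colour from $\tau_j$. This defines $H$. For $u\in U$, let $C_u$ be the cloud of the view $(j^*,\{u\},u\mapsto1)$.

**Cores.** A *tuple* is a sequence $\sigma=(\sigma_1,\dots,\sigma_r)$ of assignments of values in $\mathbb F_q$ to all variables. It is *legal* if each $\sigma_j$ satisfies all constraints of layer $j$. Its *core* is the union of the clouds of the views $(j,S,\sigma_j|_S)$, over all $j$ and $S$. The core of a legal tuple has size
$$t_0=2Wm\nu .$$
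For a set $X$ of at most $d$ vertices outside the core, the set $\operatorname{core}(\sigma)\cup X$ carries a frame, with the structure $H[X]$ on $X$. We denote this frame by $(\sigma,X)$. The structure induced by $H$ is one of its completions.

### 5.4 The Shape of Large Solutions

The next lemma tolerates some recolouring, which we need in Section 6.

**Lemma 15.** *Let $H^*$ arise from $H$ by recolouring subsets of a set $P$ with $|P|\le N^{96}$. Let $Z$ be a $\Pi$-set of $H^*$ with $|Z|\ge t_0-N^{96}$. Then there is a legal tuple $\sigma$ such that $Z\setminus P$ misses at most $N^{97}$ vertices of $\operatorname{core}(\sigma)$, and $|Z\setminus\operatorname{core}(\sigma)|\le d$.*

*Proof.* Call a view *heavy* if its cloud contains at least $N^{95}$ vertices of $Z\setminus P$. By Lemma 14(a), the types of pairwise conflicting heavy views form a good sequence, and so have total weight at most $W$.

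*Step 1: Every position has $r$ heavy views.* Views at the same position conflict pairwise. The heavy clouds at a position therefore have total size at most $2Wm$, and this size is a multiple of $m$. On the other hand, the heavy clouds together contain at least $t_0-3N^{96}>t_0-m$ vertices of $Z\setminus P$. So their total size is exactly $2Wm$ at every position.

It follows that all heavy views are legal. At each position they have weight $W$, so there are exactly $r$ of them. Moreover, $Z\setminus P$ misses at most $N^{97}$ vertices of the heavy clouds.

*Step 2: The heavy views form a core.* Let $S'\subsetneq S$ be positions. A heavy view at $S'$ cannot conflict with all $r$ heavy views at $S$, as their total weight would exceed $W$. Hence it is the restriction of one of them. Both positions have $r$ heavy views, so restriction is a bijection from the heavy views at $S$ to those at $S'$.

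Fix a heavy view $v$ at $\{z_0\}$, say in layer $j$. For every other variable $z$, exactly one heavy view at $\{z_0,z\}$ extends $v$. These views define a global assignment $\sigma^v$. At every position $S\ni z_0$, the unique heavy extension of $v$ restricts to these views, so it equals $(j,S,\sigma^v|_S)$. The restrictions of $\sigma^v$ to single variables are heavy as well. Every constraint is contained in a position, so $\sigma^v$ satisfies all constraints of layer $j$.

Suppose that two distinct heavy views $v,v'$ at $\{z_0\}$ have the same layer. Restriction from $\{z_0,z\}$ to $\{z\}$ is injective on heavy views, so $\sigma^v$ and $\sigma^{v'}$ differ on every variable. This contradicts (C3). Thus we obtain one assignment per layer. They form a legal tuple $\sigma$ whose core is the union of the heavy clouds.

*Step 3: There are few stray vertices.* Suppose that $X\subseteq Z\setminus\operatorname{core}(\sigma)$ has $d+1$ vertices. For each $x\in X$, choose a variable on which its view disagrees with the assignment of its layer. These variables and $z_0$ form a position $S$.

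The $r$ core views at $S$ conflict with each other and with every vertex of $X$. Intersect their clouds with $Z\setminus P$. The resulting sets and $X$ are generically joined in $H^*$, because every set meeting two of them contains a vertex outside $P$. This contradicts Lemma 14(b). ∎

**Lemma 16.** *In Lemma 15, suppose that $P=\emptyset$, and put $X=Z\setminus\operatorname{core}(\sigma)$. Then $(\sigma,X)$ is safe.*

*Proof.* Otherwise, Lemma 12 gives a subframe with at most $s$ core vertices that has a completion outside $\Pi$. Use case 2 of Lemma 13 to replace these core vertices by vertices of $Z$ from the same clouds, prescribing the colours of this completion. The order, the layers and the conflicts do not change. Sets inside $X$ and conflict-free sets have the required colours automatically. All other sets take their colours from $R$. So $H[Z]$ contains a structure outside $\Pi$, a contradiction. ∎

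It remains to show that all tuples admit equally many stray vertices, even after an attack. This is why we included illegal views and the values outside $\mathbb F_q$.

**Lemma 17.** *Let $\sigma,\sigma'$ be tuples, let $(\sigma,X)$ be safe, and let $|B|\le K$. Then there is a set $X'$, disjoint from $B$ and from $\operatorname{core}(\sigma')$, such that $|X'|=|X|$ and $(\sigma',X')$ is safe.*

*Proof.* Fix a layer $j$ and a variable $z$. Consider $\sigma_j(z)$ and the at most $d$ values given to $z$ by the views of $X$ in layer $j$. Choose a strictly increasing map from these values into the domain that sends $\sigma_j(z)$ to $\sigma'_j(z)$. Such a map exists because the domain has $d$ spare values on either side of $\mathbb F_q$.

Apply these maps to the core views of $\sigma$ and to the views of $X$. This operation is injective and preserves layers, positions, order and conflicts. It sends the core views of $\sigma$ onto those of $\sigma'$.

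By case 1 of Lemma 13, we can select $X'$ from the image clouds of $X$, avoiding $B$, so that $H[X']\cong H[X]$. Here conflict-free sets again have the correct colours automatically.

Every cloud has at least $s$ vertices. Hence every subframe of $(\sigma',X')$ with at most $s$ core vertices is isomorphic to a subframe of $(\sigma,X)$. By Lemma 12, $(\sigma',X')$ is safe. ∎

### 5.5 Proof of the Meta-Theorem

*Proof of Theorem 11.* Let $e$ be the maximum size of a set $X$ for which $(\sigma,X)$ is safe. The empty set qualifies because $(\tau_1,\dots,\tau_r)$ is good. By Lemma 17, $e$ does not depend on the tuple $\sigma$.

We can compute $e$ in polynomial time. Take the all-zero tuple, enumerate the sets $X$ of size at most $d$, and inspect the subframes with at most $s$ core vertices. Their safety is recorded in a finite table that depends only on $\Pi$. Put $t=t_0+e$.

Let $Z$ be a $\Pi$-set with $|Z|\ge t$. By Lemmas 15 and 16, it has at most $e$ vertices outside the core of some legal tuple $\sigma$. Hence $|Z|=t$, and $Z$ contains the whole core. In particular, $\alpha_\Pi(H)\le t$.

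Now let $|B|\le K$ and $Q=\{u:B\cap C_u\neq\emptyset\}$. Suppose that $Q$ blocks $\psi$. Then every legal tuple has $\sigma_{j^*}(u)=1$ for some $u\in Q$, so its core contains $C_u$. Thus $B$ meets every $\Pi$-set of size $t$.

Suppose instead that some satisfying assignment makes all of $Q$ false. Call a view *touched* if its cloud meets $B$. At most $K$ views are touched. In each layer $j$, we choose $\sigma_j$ as follows.

- Give $z_0$ a value that it has in no touched view. Then all chosen views containing $z_0$ are untouched.
- Choose a line whose single-variable views are untouched. Each touched view of this kind excludes at most $q$ of the $q^2$ lines, and $K<q$.
- Give each variable of $\psi$ an untouched value representing its truth value. There are more than $K$ values to choose from, except for a true variable $u\in U$ in layer $j^*$. In that case $u\notin Q$, so the value $1$ is untouched.

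This gives a legal tuple whose core avoids $B$. By Lemma 17, the core extends to a $\Pi$-set of size $t_0+e$ that avoids $B$. ∎

## 6 Attacks on Edges

An edge attack will spend a constant number of edits per vulnerable variable. To absorb this factor, we need a gap. Much stronger gaps of this kind are due to Umans [21]. We include a short proof of the form we use.

**Lemma 18.** *Fix an integer $\gamma\ge1$. Given a formula $\varphi(x,y)$, one can compute in polynomial time a satisfiable 3-CNF formula $\psi$, a set $U$ and a number $k$ with the following properties. If $\exists x\forall y\,\neg\varphi(x,y)$, then $\psi$ has a blocker of size $k$. Otherwise, it has no blocker of size at most $\gamma k$.*

*Proof.* Let $x$ have $a$ bits, choose a prime $k$ with $\gamma a<k\le2\gamma a$, and put $U=\mathbb F_k^2$. The *curve* of $x$ is the graph of the polynomial $\sum_{i=1}^a x_iT^i$. It has $k$ points.

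Let $\mathcal D$ consist of the sets $Q$ with $|Q|\le\gamma k$ such that every $x$ whose curve lies in $Q$ satisfies $\exists y\,\varphi(x,y)$. This family contains $\emptyset$ and is closed under subsets. Since $k>\sqrt{a\gamma k}$, list decoding finds all curves in $Q$. So membership in $\mathcal D$ is an NP predicate, and Observation 4 applies.

If some $x$ has no suitable $y$, its curve is a blocker. Otherwise, every set of size at most $\gamma k$ belongs to $\mathcal D$. ∎

### 6.1 Editing

*Proof of Theorem 9.* Apply Lemma 18 with $\gamma=(d+1)2^f$. Construct $H$ with $K=\gamma k$, and allow $\gamma k$ recolourings. Since $\psi$ is satisfiable, $\alpha_\Pi(H)=t$.

Suppose that $Q$ is a blocker of size $k$. For each $u\in Q$, recolour sets inside $C_u$ to create $d+1$ disjoint copies of $F$. This takes at most $\gamma k$ recolourings, all inside a set $P$ of $O(N)$ vertices.

Let $Z$ be a $\Pi$-set of the new structure with $|Z|\ge t_0$, and take $\sigma$ from Lemma 15. Its core contains some $C_u$ with $u\in Q$. The set $Z$ misses a vertex in each of the $d+1$ copies of $F$ there. Hence $|Z|\le t_0-(d+1)+d$, a contradiction. So the optimum has decreased.

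Conversely, suppose that at most $\gamma k$ recolourings decrease the optimum. Form $B$ by taking one vertex from each recoloured set. Then $\alpha_\Pi(H-B)<t$, and Theorem 11 gives a blocker of size at most $\gamma k$. ∎

### 6.2 The Dichotomy for Edge Deletion

*Proof of Theorem 10.* If $\Pi$ is closed under edge deletion, then deleting edges cannot decrease $\alpha_\Pi$. The problem therefore asks whether $\alpha_\Pi(G)<t$. This is coNP-complete by Theorem 11.

If $\Pi$ contains all complete graphs, choose the clique type as $\tau^*$. Then every $C_u$ is a clique, and the attack in Section 6.1 only deletes edges. This proves $\Sigma_2^p$-hardness with $t=\alpha_\Pi(G)$.

In the remaining case, $\Pi$ is closed under disjoint unions and excludes some complete graph. Moreover, there is a graph $J\in\Pi$ with an edge $\varepsilon$ such that $J-\varepsilon\notin\Pi$. No good sequence contains the clique type. Hence all clouds are independent sets, $\Pi$ contains every $r$-colourable graph, and we may take $j^*=1$.

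**Construction.** Apply Lemma 18 with $\gamma=2d+1$, and construct $H$ with $K=0$. We extend $H$ to a graph $G$, using unused vertices of $[N^{102}]$. The only new edges are those specified below.

- *Gadgets.* For each $u\in U$, add a graph $S_u$ consisting of $2d+1$ disjoint copies of $J$. Let $\lambda$ be its number of vertices. Join $S_u$ generically to every cloud whose view gives $u$ an even value. To compensate, remove $\lambda$ vertices from $C_u$.
- *Guards.* For each $u\in U$, $j\in\{2,\dots,r\}$ and $b\in\{0,1\}$, add an interval $D_{u,j,b}$ of $m$ independent vertices. Join it generically to the following clouds at position $\{u\}$: those of layer 1 whose value has parity $b$, those of layer $j$ whose value has parity $1-b$, and all those of the other layers.

The guards will force all layers to agree on the truth values of $U$. The budget is $\gamma k$, and the threshold is
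$$t^+=t_0+2(r-1)|U|m .$$

**A blocker gives a successful attack.** Let $Q$ be a blocker of size $k$. Delete $\varepsilon$ from every copy of $J$ in every $S_u$ with $u\in Q$. Suppose that the resulting graph has a $\Pi$-set $Z$ with $|Z|\ge t^+$.

Then $Z\cap V(H)$ is a $\Pi$-set of $H$ of size at least $t_0-\lambda|U|$. Lemma 15 gives a legal tuple $\sigma$ whose core is nearly contained in $Z$. At most $d$ vertices of $Z\cap V(H)$ lie outside this core. Consequently, $Z$ misses at most $d+\lambda|U|$ guard vertices.

Suppose that $\sigma_1(u)$ has parity $b$ and $\sigma_j(u)$ has parity $1-b$. Intersect $D_{u,j,b}$ and the $r$ core clouds at $\{u\}$ with $Z$. This gives $r+1$ generically joined independent sets of size at least $N^{95}$, which contradicts Lemma 14(a) and the maximality of $W$. So each $u\in U$ is true in all layers or false in all layers.

The gadgets of false variables contain at most $d$ vertices of $Z$ in total. Otherwise, take $d+1$ such vertices, and consider the position formed by $z_0$ and their variables. These vertices and the $r$ core clouds at this position are generically joined. This contradicts Lemma 14(b).

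If $u$ is true, then $C_u$ is a core cloud. Hence $S_u$ at best makes up for the $\lambda$ vertices removed from $C_u$. Finally, some $u\in Q$ is true, and $Z$ misses at least $2d+1$ vertices of its gadget. Altogether,
$$|Z|\le t^++d+d-(2d+1)<t^+,$$
a contradiction.

**Without a small blocker, every attack fails.** Suppose that $\psi$ has no blocker of size at most $\gamma k$, and delete any set of at most $\gamma k$ edges. Let $Q$ consist of the variables $u$ for which an edge inside $S_u$ was deleted. Some satisfying assignment makes all of $Q$ false. Extend it to a legal tuple with $\sigma_1=\dots=\sigma_r$.

Let $Z$ consist of the remaining vertices of its core, all guards, and the gadgets of the true variables. Then $|Z|=t^+$.

Each layer of the core is independent. Each guard $D_{u,j,b}$ has no neighbour in layer 1 of the core or has none in layer $j$ of the core, and the guards are mutually nonadjacent. So the core and the guards induce an $r$-colourable graph, also after the deletions.

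The gadgets of the true variables are intact and have no neighbours elsewhere in $Z$. Thus $Z$ induces a disjoint union of graphs in $\Pi$, and the attack fails. ∎

By complementation, Theorem 10 also gives the corresponding dichotomy for adding edges.

## 7 Cases Where the Meta-Theorems Do Not Apply

**Vertex labels.** Definition 1 does not colour single vertices, and this restriction matters. Consider graphs with red and blue vertices, and let $\Pi$ forbid edges between the two colours. A maximum $\Pi$-set is a maximum independent set in a bipartite graph. So the one-round problem is in NP, and it is not $\Sigma_2^p$-hard unless $\mathrm{NP}=\Sigma_2^p$.

**Edge deletion without an additional assumption.** Let $\Pi$ consist of the edgeless graphs, $K_2$ and $K_3$. It is not closed under edge deletion. For $t\ge4$, however, the solutions are independent sets, so deletions do not help the attacker. For $t\le3$, every graph on at least six vertices has a solution. The problem is therefore in coNP, and the hypothesis of Theorem 10 cannot simply be omitted.

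**Problems outside the SSP framework.** An SSP reduction [10] maps the source universe injectively into the target universe. The target solutions, restricted to the image, must be exactly the images of the source solutions. Our theorems cover problems for which no such reduction from satisfiability exists.

**Proposition 19.** *Let $\Pi$ consist of the graphs that become edgeless after deleting at most one vertex. Consider the problem whose universe is the vertex set and whose solutions are the $\Pi$-sets of size at least $t$. There is no SSP reduction to this problem from satisfiability with the literals as universe.*

*Proof.* Apply such a reduction to the formula with the single clause $(x)$. Some target solution $Z$ contains the image of $x$, and no target solution contains the image $v$ of $\bar x$. Choose $z\in Z$ such that $Z\setminus\{z\}$ is independent. Then $(Z\setminus\{z\})\cup\{v\}$ is a solution containing $v$, a contradiction. ∎

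## 8 Conclusion

For every nontrivial hereditary property in NP of the structures considered here, each round of unit-cost fortification or interdiction adds one level of the polynomial hierarchy. For graph properties closed under disjoint unions or containing all complete graphs, edge deletion interdiction is $\Sigma_2^p$-complete as soon as a deletion can destroy the property.

Several questions remain. We have not classified edge deletion for the other hereditary properties. For properties closed under disjoint unions with bounded clique number, our reduction uses a threshold that may be smaller than the optimum, and we leave the case $t=\alpha_\Pi(G)$ open. Finally, our instances contain large pseudo-random parts, so sparse inputs such as planar graphs require a different approach.
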